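# Single-Gain Adaptive Control for a Class of Stochastic Strict-Feedback Systems with Unknown Nonlinear Functions and Noise Vanishing at the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive state-feedback stabilization is considered for the stochastic strict-feedback systems of Chen, Gui, Guan, Wang and Zhou. The control coefficients are known and nonzero. The unknown drift terms vanish at the origin and may grow arbitrarily fast. Their main theorem asserts stability in probability, a unique global solution, and almost sure convergence of the state and the adaptive parameters. We show that it is false for the neural controller named in it. We then give a short proof of all its conclusions for a different controller, with one adaptive gain and no network. Two conditions presupposed by their statement are made explicit: the noise vanishes at the origin, and the disturbances are locally Lipschitz in the state. The new controller is time-varying and contains a barrier. No controller that is continuous on the whole state space can serve the whole class. The proof rests on Itô's formula and basic facts about nonnegative supermartingales.

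## 1. Introduction

Backstepping is a standard design method for stochastic systems in strict-feedback form. Deng and Krstić [2] used quartic Lyapunov functions to dominate the second-order terms in Itô's formula. Adaptive designs are available for unknown noise covariance [3] and for an unknown growth rate [4]. In these works the nonlinearities, or bounds on them, are known up to constants.

When no such bounds are available, a radial basis function neural network (RBFNN) or a fuzzy system is often used, as in [1, 5]. The approximation holds only on a compact set, which a stochastic trajectory may leave; see the discussion in [6]. Theorem 1 of Chen et al. [1] nevertheless claims global existence and almost sure convergence. Its derivation ends with an inequality of the form $LV\le-\lambda V+K$ with $K>0$, which does not imply convergence.

For deterministic systems, funnel control handles unknown functions without approximating them. It originates with Ilchmann, Ryan and Sangwin [7], who also use an initially infinite funnel to admit every initial state. The works closest to ours are those of Bechlioulis and Rovithakis [8] and of Berger, Lê and Reis [9], where nested errors are kept away from their barriers one after another. Our error variables are modelled on [9]. Li and Liu [10] obtain convergence at a prescribed rate by a related deterministic design. Berger and Nüske [11] apply funnel control to the mean of a Langevin equation.

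We combine these barriers with two other known devices. One is the gain law $\dot k=|z|^2$ of Willems and Byrnes [12]. The other is the scaling of the state by powers of a dynamic gain, as in Lei and Lin [13].

The contributions are the following.

(i) Theorem 1 of [1] cannot be proved as literally stated. It fails for its own controller and for every everywhere-continuous replacement (Proposition 1).

(ii) With a different controller, all its conclusions hold for the same plants, under the two implicit conditions in Assumption 2. They hold for every initial state and every positive initial gain (Theorem 1). We know of no earlier valid proof of these conclusions for this class.

(iii) One scalar adaptive law replaces the $4n$ laws of [1]. The proof needs no approximation theorem, no cancellation of Itô terms and no stochastic LaSalle theorem. Its key estimate is that the noise adds at most $C\dot k/k^2$ to the drift of a suitable barrier function. This quantity is integrable whether or not $k$ is bounded.

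## 2. Problem formulation and preliminaries

### 2.1. Plant dynamics

Write $\bar x_i=(x_1,\dots,x_i)$, $x=\bar x_n$ and $x_{n+1}=u$. The plant of [1] is

$$
\begin{aligned}
dx_i&=\big(g_i(\bar x_i)x_{i+1}+F_i(x,t)\big)\,dt+\phi_i(\bar x_i)^T d\omega,\qquad 1\le i\le n,\\
F_i(x,t)&=\theta_i^T\psi_i(\bar x_i)+f_i(\bar x_i)+\Delta_i(x,t).
\end{aligned}\tag{1}
$$

Here $\omega$ is a standard vector Wiener process, on a filtered space satisfying the usual conditions, and the $\theta_i$ are unknown constant vectors. All norms are Euclidean.

**Assumption 1.** The functions $g_i,\psi_i,f_i,\phi_i$ are smooth, with $\psi_i(0)=0$ and $f_i(0)=0$. Each $g_i$ is known and nowhere zero. Moreover $|\Delta_i(x,t)|\le p_i^*\Phi_i(\bar x_i)$ for a constant $p_i^*$ and a locally Lipschitz function $\Phi_i$ with $\Phi_i(0)=0$.

**Assumption 2.** For each $i$, $\phi_i(0)=0$. The disturbance $\Delta_i$ is measurable, and it is Lipschitz in $x$, uniformly on each bounded set of $(x,t)$.

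**Remark 1.** Assumption 1 follows from the hypotheses of [1]. We do not need to know $\phi_i$ or $\Phi_i$, and we do not use the bounds on $\psi_i$ assumed there. Assumption 2 is not written in [1], but the theorem there presupposes it. If some $\phi_i(0)\neq0$, the origin is not an equilibrium under any controller. The Lipschitz condition is the usual one for uniqueness of solutions.

By these assumptions, for every $R$ there is an unknown constant $C_R$ such that

$$
|F_i(x,t)|+|\phi_i(\bar x_i)|+|g_i(\bar x_i)-g_i(0)|\le C_R|\bar x_i|\qquad\text{if }|\bar x_i|\le R,\ t\ge0.\tag{2}
$$

We use the stability notion of [1, Definition 1].

**Definition 1.** The solution $x=0$ is *asymptotically stable in the large* if $x(t)\to0$ almost surely for every $x(0)$ and, for every $\varepsilon>0$,

$$
\lim_{x(0)\to0}P\Big\{\sup_{t\ge0}|x(t)|\ge\varepsilon\Big\}=0.
$$

Two textbook facts are needed. The first is local existence [14, Ch. 3]. Suppose the coefficients of an Itô equation are locally bounded and locally Lipschitz in the state on a relatively open subset $\mathcal O$ of $[0,\infty)\times\mathbb R^d$. Then the equation has a pathwise unique solution up to a lifetime $\tau$. On $\{\tau<\infty\}$, the graph of the solution is contained in no compact subset of $\mathcal O$.

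The second is the localized form of the maximal inequality and the convergence theorem for nonnegative supermartingales [15, Ch. II]. Throughout, $LU$ denotes the drift of an Itô process $U$.

**Lemma 1.** *Let $s\ge0$ and $c\ge0$ be constants and let $\sigma\ge s$ be a stopping time. Let $U\ge0$ be a continuous Itô process on $[s,\sigma)$ with $LU\le0$, and suppose $U(s)\le c$ on $\{\sigma>s\}$. Then*

$$
P\Big\{\sup_{s\le t<\sigma}U(t)\ge\lambda\Big\}\le \frac c\lambda\qquad(\lambda>0),
$$

*and $U(t)$ has a finite limit almost surely on $\{\sigma=\infty\}$.*

### 2.2. Limits of RBFNN control

The controller (38) and the adaptive laws (19), (35) of [1] are continuous in the state and the estimates on the whole space. They do not depend on the unknown $f_i$. The following elementary observation therefore refutes [1, Theorem 1] as stated.

**Proposition 1.** *Let $u=\mu(t,x,w)$, $\dot w=\nu(t,x,w)$ be a controller with $\mu,\nu$ continuous on $[0,\infty)\times\mathbb R^n\times\mathbb R^d$. Fix initial data with $x_n(0)=1$. There is a smooth $f$ with $f(0)=0$ for which the closed loop with the plant*

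$$
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u+f(x_n)
$$

*has no solution on $[0,1]$.*

*Proof.* Put $v=(t,x_1,\dots,x_{n-1},w)$. Then $\dot v=G(x_n,v)$, where $G$ is continuous, independent of $f$, and satisfies $|G|\ge1$. Let $M(s)$ be the maximum of $|\mu|+|G|$ over $x_n=s$, $t\ge0$ and $|v-v(0)|\le1$. Since $M$ is continuous, there is a smooth $f$ with $f(0)=0$ and $f(s)\ge(1+2s^2)M(s)$ for $s\ge1$.

As long as $|v-v(0)|\le1$, the coordinate $x_n$ increases and $\dot x_n\ge2x_n^2|\dot v|$. Hence

$$
|v(t)-v(0)|\le\int_1^\infty\frac{ds}{2s^2}=\frac12 .
$$

By continuity this bound holds throughout the lifetime of the solution. Since $t$ is a component of $v$, no solution exists beyond $t=1/2$. ∎

**Remark 2.** Tuning the design of [1] to the plant does not restore the claim for every initial state. Take $n=1$, $g_1=1$ and $f_1=x^5$, with all other plant terms and bounding functions zero. Let $w$ collect the estimates. For any network and any design constants,

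$$
|u|\le C(|x|+|w|),\qquad |\dot w|\le C(|x|^3+|w|).
$$

Start from $w(0)=0$ and a large $x(0)$. The inequalities $|w|\le x$ and $\dot x\ge x^5/2>|\dot w|$ then persist, so $x$ escapes in finite time. This holds both for the signs printed in [1, (19)] and for the opposite signs used in the simulation there. With the printed signs, this plant also gives $\dot{\hat\vartheta}_1=\sigma_{\vartheta_1}\Gamma_{\vartheta_1}\hat\vartheta_1$, which diverges from every nonzero initial value.

## 3. Adaptive control design and stability analysis

This section defines the controller and analyses it step by step. The steps together prove Theorem 1, which is stated after them.

First we normalize the plant. Put $\gamma_i=g_1(0)\cdots g_{i-1}(0)$, with $\gamma_1=1$. Take $\gamma_ix_i$ as the new states and $\gamma_ng_n(x)u$ as the new input. This preserves the form of (1), the bound (2) and all the conclusions. We may therefore assume

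$$
g_i>0,\qquad g_i(0)=1,\qquad g_n\equiv1.\tag{3}
$$

Let $k>0$ be the adaptive gain, and set

$$
m(t)=e^t-1,\qquad \xi_i=m\,k^{n-i}x_i,\qquad h(s)=\frac{2s}{(1-s^2)^2}\quad(|s|<1).\tag{4}
$$

Write $\partial_j=\partial/\partial\xi_j$ and $\alpha_0=0$. For $1\le i\le n$, define the errors and the intermediate laws by

$$
z_i=\xi_i-\alpha_{i-1}(\bar\xi_{i-1}),\qquad
\alpha_i(\bar\xi_i)=-h(z_i)+\sum_{j<i}\xi_{j+1}\,\partial_j\alpha_{i-1}.\tag{5}
$$

By induction, $\alpha_i$ is smooth on the open set $D_i=\{\bar\xi_i:|z_1|,\dots,|z_i|<1\}$ and $\alpha_i(0)=0$. The triangular map $\bar\xi_i\mapsto\bar z_i$ is a diffeomorphism of $D_i$ onto $(-1,1)^i$ that fixes the origin.

With $\xi=\bar\xi_n$ and $z=\bar z_n$, the controller and the adaptive law are

$$
u=\frac{k}{m}\,\alpha_n(\xi),\qquad \dot k=|z|^2.\tag{6}
$$

The input extends smoothly to $t=0$, because $\alpha_n(mv)/m=\int_0^1\nabla\alpha_n(smv)\cdot v\,ds$ when $mv$ is small. Thus the closed loop is defined on

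$$
\mathcal O=\{(t,x,k):t\ge0,\ k>0,\ \xi\in D_n\}.
$$

For $k>0$, this set contains every point $(0,x,k)$ and every point $(t,0,k)$. Also $u=0$ when $x=0$. Let $\tau$ be the lifetime of the unique local solution. Since $|z|^2\le n$, we have $k(0)\le k(t)\le k(0)+nt$.

Put $\xi_{n+1}=mu/k=\alpha_n(\xi)$ and $z_{n+1}=0$. Then (5) says that

$$
\sum_{j\le i}\xi_{j+1}\,\partial_jz_i=z_{i+1}-h(z_i),\qquad 1\le i\le n.\tag{7}
$$

The next lemma bounds the uncertainty in the $i$th error equation. It requires only the *earlier* errors to stay away from $\pm1$.

**Lemma 2.** *For $0<t<\tau$,*

$$
dz_i=\big[kg_i\,(z_{i+1}-h(z_i))+A_i\big]dt+B_i^Td\omega,\tag{8}
$$

*where $A_i,B_i$ are functions of $(t,x,k)$ with the following property. Given $t_0,k_0>0$ and $0<r<1$, there is a constant $C$ such that*

$$
|A_i|+|B_i|\le C|z|,\qquad k|g_i-1|\le C,\qquad g_i\ge1/C\tag{9}
$$

*at all points of $\mathcal O$ with $t\ge t_0$, $k\ge k_0$ and $|z_j|\le r$ for all $j<i$.*

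*Proof.* By (1), (4) and (6), $d\xi_j=(kg_j\xi_{j+1}+a_j)\,dt+b_j^Td\omega$, where

$$
a_j=mk^{n-j}F_j+\Big(\frac{\dot m}{m}+(n-j)\frac{|z|^2}{k}\Big)\xi_j,\qquad b_j=mk^{n-j}\phi_j .
$$

Itô's formula and (7) give (8), with $B_i=\sum_{j\le i}b_j\,\partial_jz_i$ and

$$
A_i=\sum_{j<i}k(g_j-g_i)\,\xi_{j+1}\,\partial_jz_i+\sum_{j\le i}a_j\,\partial_jz_i+\frac12\sum_{j,l<i}b_j^Tb_l\,\partial_j\partial_lz_i .
$$

Now restrict to the stated points, and let $C$ change from line to line. The vector $\bar\xi_{i-1}$ lies in a compact subset of $D_{i-1}$. The first and second derivatives of $z_i$ depend only on this vector, so they are bounded.

Both $\bar\xi_{i-1}$ and $\alpha_{i-1}$ are smooth functions of $\bar z_{i-1}\in[-r,r]^{i-1}$ that vanish at $0$. Since $\xi_i=z_i+\alpha_{i-1}$, we get $|\bar\xi_i|\le C|z|$. For $l\le j\le i$ we have $mk^{n-j}x_l=k^{l-j}\xi_l$ and $k^{l-j}\le k_0^{l-j}$. Therefore

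$$
mk^{n-j}|\bar x_j|\le C|z|\le C\sqrt n\qquad(j\le i).
$$

In particular $\bar x_i$ is bounded, so $g_i\ge1/C$ and (2) applies. As $\dot m/m$ is bounded on $[t_0,\infty)$, we obtain $|a_j|+|b_j|\le C|z|$ for $j\le i$. For $j\le i$ with $j<n$, we also obtain $k|g_j-1|\le Ck|\bar x_j|\le C$, while $g_n-1=0$. Inserting these bounds in $A_i$ and $B_i$ proves (9). ∎

Fix $k(0)=k_0>0$, a radius $\rho>0$ and a number $\eta>0$, and let $|x(0)|\le\rho$. The constants below may depend on the plant and on $k_0,\rho,\eta$. They do not depend on $x(0)$ or on the sample path.

**Step 0: the initial interval.** Since $m(0)=0$, for small $t_0\in(0,1]$ the box

$$
[0,t_0]\times\{|x|\le\rho+1\}\times[k_0,k_0+n]
$$

lies in $\mathcal O$, and $|z|\le1/2$ on it. The closed-loop coefficients are bounded on this box. By Chebyshev's inequality for the stopped process, $|x|$ reaches $\rho+1$ by time $t_0$ with probability $O(t_0)$.

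Let $E_0$ be the event that the solution exists and stays in the box throughout $[0,t_0]$. After decreasing $t_0$, we have $P(E_0)\ge1-\eta$. Put $r_0=1/2$.

**Step $i$ ($1\le i\le n$): the $i$th error stays away from the barrier.** We find $r_i\in[r_{i-1},1)$ such that

$$
E_i=E_0\cap\{|z_j(t)|\le r_i\text{ for all }j\le i,\ t<\tau\}
\quad\text{satisfies}\quad P(E_i)\ge1-(i+1)\eta.\tag{10}
$$

Assume this for $i-1$. Work in the region of Lemma 2 with $r=r_{i-1}$, and put $p=1/(1-|z_i|)$. If $p\ge2$, then $|z_i|\ge1/2$ and $|h(z_i)|\ge p^2/4$. Since $|z_{i+1}|<1$ and $k\ge k_0$, (8) and (9) give constants $R\ge2$ and $c>0$ with

$$
\operatorname{sgn}(z_i)\,Lz_i\le-ckp^2\qquad\text{whenever }p\ge R.
$$

Let $q=\max(p-R,0)$ and $W=q^4$. As a function of $z_i\in(-1,1)$, $W$ is $C^2$, vanishes on $[-1/2,1/2]$ and tends to infinity at $\pm1$. Its derivatives satisfy

$$
W'=4q^3p^2\operatorname{sgn}(z_i),\qquad W''=12q^2p^4+8q^3p^3\le20q^2p^4 .
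$$

Since $B_i$ is bounded, Itô's formula yields

$$
LW\le p^4q^2\,(C_1-4ckq).
$$

The right side is positive only when $0<q<C_1/(4ck)$. In that case $p=R+q$ is bounded, $q^2\le C/k^2$ and $|z|^2\ge1/4$. Hence $LW\le C_2|z|^2/k^2$ throughout the region. Because $\dot k=|z|^2$, this means

$$
L\Big(W+\frac{C_2}{k}\Big)\le0.\tag{11}
$$

On $E_0$, let $\sigma$ be the first time after $t_0$ at which $|z_j|>r_{i-1}$ for some $j<i$, or $\tau$ if there is no such time. Off $E_0$, put $\sigma=t_0$. On $E_0$ we have $W=0$ at time $t_0$. By Lemma 1, outside an event of probability at most $\eta$,

$$
W\le \frac{C_2}{k_0\eta}\qquad\text{on }[t_0,\sigma).
$$

This bound confines $|z_i|$ to $[0,r_i]$ for a constant $r_i\in[r_{i-1},1)$. Since $\sigma=\tau$ on $E_{i-1}$, (10) follows.

**Step $n+1$: global existence and convergence.** On $E_n$, the vector $\xi$ stays in a compact subset of $D_n$. If $\tau$ were finite, the graph of the solution would stay in a compact subset of $\mathcal O$. Indeed, it lies in the box up to time $t_0$, and afterwards $m\ge m(t_0)$ and $k_0\le k\le k_0+n\tau$. So $\tau=\infty$ almost surely on $E_n$. Since $\eta$ is arbitrary, $\tau=\infty$ almost surely.

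Consider the region where $t\ge t_0$, $k\ge k_0$ and all $|z_j|\le r_n$. There $|z_{i+1}-h(z_i)|\le C|z|$. By (9), the drift of $z_i$ differs from $k(z_{i+1}-h(z_i))$ by at most $C|z|$, and $|B_i|\le C|z|$. Moreover

$$
\sum_i z_iz_{i+1}\le|z|^2,\qquad \sum_i z_ih(z_i)\ge2|z|^2 .
$$

Thus $L|z|^2\le2(k^*-k)|z|^2$ for every sufficiently large constant $k^*$. Equivalently,

$$
V=|z|^2+(k-k^*)^2\qquad\text{satisfies}\qquad LV\le0.\tag{12}
$$

Apply Lemma 1 on $E_0$, from $t_0$ until the solution leaves the region. It shows that $V$ has a finite limit almost surely on $E_n$. The nondecreasing gain $k$ is then bounded, so it converges. Hence $|z|^2$ converges too. Its limit is zero, because

$$
\int_0^\infty|z|^2dt=k(\infty)-k_0<\infty .
$$

It follows that $\xi\to0$. By (4) and (6), $mx\to0$ and $mu\to0$. Since $\eta$ is arbitrary, all these limits hold almost surely. Since $\rho$ is arbitrary, they hold for every $x(0)$.

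**Step $n+2$: stability in probability.** Take $\rho=1$ and let $\varepsilon>0$. On $E_n$ we have $|x(t)|\le C/m(t)$ for $t\ge t_0$. Choose $T\ge t_0$ with $C/m(T)<\varepsilon$. Then choose $\delta\in(0,\varepsilon)$ so small that

$$
[0,T]\times\{|x|\le\delta\}\times[k_0,k_0+nT]\subset\mathcal O .
$$

On this box $u$ is smooth and vanishes at $x=0$. Together with (2), this bounds the drift and the diffusion of $x$ by a multiple of $|x|$. So $L(e^{-C_3t}|x|^2)\le0$ there for some $C_3>0$, and Lemma 1 gives

$$
P\Big\{\sup_{t\le T}|x(t)|\ge\delta\Big\}\le\frac{e^{C_3T}|x(0)|^2}{\delta^2}.\tag{13}
$$

Combining (10) and (13),

$$
\limsup_{x(0)\to0}P\Big\{\sup_{t\ge0}|x(t)|\ge\varepsilon\Big\}\le(n+1)\eta .
$$

Letting $\eta\to0$ completes the proof of the following theorem. ∎

**Theorem 1.** *Let the plant (1) satisfy Assumptions 1 and 2. After the normalization (3), apply the controller and the adaptive law (6), with any $k(0)>0$.*

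*(I) The equilibrium $x=0$ is asymptotically stable in the large, in the sense of Definition 1.*

*(II) For every $x(0)\in\mathbb R^n$, the closed loop has an almost surely unique solution on $[0,\infty)$. The state $x$ and the only adaptive parameter $k$ satisfy*

$$
P\Big\{\lim_{t\to\infty}x(t)=0\Big\}=1,\qquad
P\Big\{\lim_{t\to\infty}k(t)\text{ exists and is finite}\Big\}=1 .
$$

*In addition, $e^tx(t)\to0$ and $e^tu(t)\to0$ almost surely.*

**Remark 3.** Stability in probability also holds if the origin is understood to include the parameter error $k-k^*$. Choose $k^*\ge2$ so that (12) holds where $t\ge1$, $k\ge1$ and $|z|\le1/2$. Let $(x(0),k(0))\to(0,k^*)$.

Estimate (13) holds with $T=1$ for every small $\delta$, uniformly in $|k(0)-k^*|\le1$. Hence $\sup_{t\le1}(|x|+V)\to0$ in probability. After time $1$, we have $LV\le0$ and $|x|\le C|z|$ as long as $V\le1/4$. Lemma 1 then gives $\sup_{t\ge0}(|x|+|k-k^*|)\to0$ in probability.

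**Remark 4.** If bounds on $|x(0)|$ and $k(0)$ are known in advance, a time-invariant controller is available. Take for $m$ a positive constant so small that $\xi(0)\in D_n$ and $|z(0)|\le1/2$ for all such initial data. Step 0 is then unnecessary, and Lemma 2 and Steps $1,\dots,n+1$ hold with $t_0=0$. This gives (II) for these initial data, without the exponential rate. By (12) and Lemma 1, the equilibrium $(x,k)=(0,k^*)$ is stable in probability for large $k^*$. Stability for an arbitrary initial gain is not claimed for this variant.

## 4. Example

We write out the design for the second-order plant simulated in [1, Section 4]. No numerical experiment is reported. The plant is

$$
\begin{aligned}
dx_1&=\big(x_2+x_1\sin x_1+0.5\,x_1\sin(x_2t)\big)dt+x_1\cos x_1\,d\omega,\\
dx_2&=\big((1+0.5\sin x_1)u+0.02\,x_2+x_2\cos x_2\big)dt+\sin x_2\,d\omega .
\end{aligned}
$$

Assumptions 1 and 2 hold with $\Phi_1=|x_1|$ and $\Phi_2=0$. Put

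$$
z_1=(e^t-1)kx_1,\qquad s=x_2+\frac{2kx_1}{(1-z_1^2)^2},\qquad z_2=(e^t-1)s .
$$

In terms of the original input, (6) becomes

$$
u=-\frac{2k}{1+0.5\sin x_1}\left[\frac{s}{(1-z_2^2)^2}+\frac{(1+3z_1^2)\,x_2}{(1-z_1^2)^3}\right],\qquad \dot k=z_1^2+z_2^2 .
$$

Theorem 1 applies to every initial state and every $k(0)>0$. Almost surely $z\to0$ and $k$ converges to some $k_\infty$. The coefficients of the feedback therefore converge to those of the linear law $u=-4k_\infty^2x_1-4k_\infty x_2$. In particular, they remain bounded along almost every trajectory, despite the factor $e^t-1$.

## 5. Conclusion

The main theorem of [1] is false for its neural controller. Its conclusions do hold with a time-varying barrier controller and one adaptive gain, provided the noise vanishes at the origin and the disturbances are locally Lipschitz. Inequality (11) keeps the errors away from the barriers, and inequality (12) gives convergence of the gain and the state. The design assumes exact state measurement and an unconstrained input.
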